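# A short proof of the solvability of strictly feasible monotone tensor complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The tensor complementarity problem is the complementarity problem for a mapping $F(\boldsymbol x)=\mathcal A\boldsymbol x^{m-1}+\boldsymbol q$, where $\mathcal A$ is a real tensor of order $m\geqslant2$. Zhang, Sun and Luan proved that its solution set is nonempty and compact for every $\boldsymbol q$, provided that $\mathcal A\boldsymbol x^{m-1}$ is monotone on the nonnegative orthant and is componentwise positive at some point of that orthant. We give a short and self-contained proof of this theorem. We add a quadratic penalty for the constraint $F(\boldsymbol x)\geqslant\boldsymbol 0$ to the gap $\boldsymbol x^{\mathrm T}F(\boldsymbol x)$. One inequality shows that the resulting function attains its minimum on the orthant, and one directional derivative shows that this minimum is nonpositive. The solution set is then a decreasing intersection of nonempty compact sets. No fixed point theorem, degree theory, separation theorem or multiplier rule is used.

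**Keywords** tensor complementarity problem, monotone, strict feasibility, quadratic penalty, elementary proof

**MSC(2020)** 90C33, 47H05

## 1 Introduction

The tensor complementarity problem (TCP) is the nonlinear complementarity problem (NCP) whose mapping is a homogeneous polynomial mapping plus a constant vector. Much of its theory asks which properties of the tensor guarantee a solution; see the survey [9]. Zhang, Sun and Luan [18, Theorem 3.8] answered this question for monotone TCPs: if $\mathcal A\boldsymbol x^{m-1}$ is monotone on $\mathbb R^n_+$ and $\mathcal A\boldsymbol u^{m-1}>\boldsymbol 0$ for some $\boldsymbol u\geqslant\boldsymbol 0$, then the solution set is nonempty and compact for every $\boldsymbol q$. They went on to use this theorem in the analysis of a smoothing Newton method, which is not treated here.

The theorem has a classical counterpart. A continuous monotone NCP with a strictly feasible point has a nonempty compact solution set; see Moré [16], Karamardian [11] and [4, Section 2.4]. A large multiple of $\boldsymbol u$ is strictly feasible, so proofs of the classical result also prove the tensor theorem. Three established approaches are relevant.

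The first is topological. The proof in [18] rests on the theorem on exceptional families of elements [10], which comes from degree theory. A shorter version truncates the orthant and applies the Hartman–Stampacchia theorem [8], which is equivalent to Brouwer's fixed point theorem. In both versions the existence of a solution is supplied by the cited theorem.

The second replaces Brouwer's theorem by Minty's theorem [15], which has an elementary proof through an intersection principle for convex sets [7, 12]. One proves that principle by induction, verifies its hypothesis, passes from a weak solution to a solution, and then removes the truncation.

The third is implicit in work on merit functions. Geiger and Kanzow [6] showed that the stationary points of the Fischer–Burmeister merit function solve a smooth monotone NCP. Chen, Chen and Kanzow [1] modified this function so that strict feasibility also gives bounded level sets. This route uses only calculus, but it needs a specially designed function whose differentiability, signs of partial derivatives and growth must each be checked. Its unconstrained form also makes assumptions on the mapping outside the orthant.

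Our argument is closest to the third approach. It adapts the idea of Dorn [3] and Cottle [2], who minimized the gap in the linear case, and the descent computation for gap functions due to Fukushima [5] and Zhu and Marcotte [19]. Remark 3.6 describes these debts precisely. This paper contributes the following:

- We prove [18, Theorem 3.8] in full, using the ordinary quadratic penalty. The proof has no truncation and no case analysis on indices, and it gives nonemptiness and compactness in the same step.
- We exhibit a monotone TCP that is feasible for a given $\boldsymbol q$ but has no solution. Thus the hypothesis of the theorem cannot be replaced by feasibility for that $\boldsymbol q$ alone.

Section 2 fixes the notation and lists the facts from calculus that we use. Section 3 contains the example and the proof, and Section 4 concludes.

## 2 Preliminaries

Let $m\geqslant2$ and $n\geqslant1$ be integers, and let $\mathbb R^{[m,n]}$ be the set of real tensors of order $m$ and dimension $n$. Inequalities between vectors are understood componentwise. We write $\mathbb R^n_+=\{\boldsymbol x\in\mathbb R^n\mid\boldsymbol x\geqslant\boldsymbol 0\}$ and $\boldsymbol x_+=\max\{\boldsymbol x,\boldsymbol 0\}$, and $\|\cdot\|$ is the Euclidean norm. For $\mathcal A=(a_{i_1\cdots i_m})\in\mathbb R^{[m,n]}$ and $\boldsymbol q\in\mathbb R^n$, we always put

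$$F(\boldsymbol x)=\mathcal A\boldsymbol x^{m-1}+\boldsymbol q,\qquad(\mathcal A\boldsymbol x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^na_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$

The Jacobian matrix of $F$ is denoted by $JF$. The problem TCP$(\mathcal A,\boldsymbol q)$ asks for a vector $\boldsymbol x$ with

$$\boldsymbol x\geqslant\boldsymbol 0,\quad F(\boldsymbol x)\geqslant\boldsymbol 0,\quad\boldsymbol x^{\mathrm T}F(\boldsymbol x)=0,\tag{2.1}$$

and $\mathrm{SOL}(\mathcal A,\boldsymbol q)$ is the set of all such vectors. The problem is *feasible* if $F(\boldsymbol v)\geqslant\boldsymbol 0$ for some $\boldsymbol v\geqslant\boldsymbol 0$, and *strictly feasible* if $F(\boldsymbol v)>\boldsymbol 0$ for some $\boldsymbol v\geqslant\boldsymbol 0$.

**Definition 2.1.** We call $F$ *monotone* on $\mathbb R^n_+$ if $(\boldsymbol x-\boldsymbol y)^{\mathrm T}(F(\boldsymbol x)-F(\boldsymbol y))\geqslant0$ whenever $\boldsymbol x,\boldsymbol y\in\mathbb R^n_+$.

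Besides the chain rule, the proof uses three facts.

(a) The function $s\mapsto(s_+)^2$ is differentiable on $\mathbb R$, with derivative $2s_+$.

(b) If $f:\mathbb R^n_+\to\mathbb R$ is continuous and $f(\boldsymbol x)\to+\infty$ as $\|\boldsymbol x\|\to\infty$, then $f$ has compact sublevel sets and attains its minimum.

(c) A decreasing sequence of nonempty compact subsets of $\mathbb R^n$ has a nonempty compact intersection.

## 3 Monotone TCPs

We keep the terminology of [18, Definition 3.1].

**Definition 3.1.** A tensor $\mathcal A\in\mathbb R^{[m,n]}$ is *strictly positive semidefinite* on $\mathbb R^n_+$ when $F$ is monotone on $\mathbb R^n_+$, a property that does not depend on $\boldsymbol q$. In this case (2.1) is called a *monotone TCP*.

Megiddo [14] showed that a feasible monotone NCP may have no solution. The following example, built on the same idea, shows that this also happens for TCPs. It explains the hypothesis of Theorem 3.5 and is not used in its proof.

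**Example 3.2.** Choose $\mathcal A\in\mathbb R^{[3,3]}$ and $\boldsymbol q\in\mathbb R^3$ so that

$$\mathcal A\boldsymbol x^2=\begin{pmatrix}x_1^2+2x_3(x_1-x_2)\\-2x_3(x_1-x_2)\\-(x_1-x_2)^2\end{pmatrix},\qquad\boldsymbol q=\begin{pmatrix}-1\\1\\0\end{pmatrix}.$$

For $\boldsymbol x\geqslant\boldsymbol 0$ and $\boldsymbol d\in\mathbb R^3$ we have $\boldsymbol d^{\mathrm T}JF(\boldsymbol x)\boldsymbol d=2x_1d_1^2+2x_3(d_1-d_2)^2\geqslant0$. Integration along segments shows that $F$ is monotone on $\mathbb R^3_+$. A point $\boldsymbol x\geqslant\boldsymbol 0$ satisfies $F(\boldsymbol x)\geqslant\boldsymbol 0$ exactly when $x_1=x_2\geqslant1$. At every such point, $\boldsymbol x^{\mathrm T}F(\boldsymbol x)\geqslant x_2F_2(\boldsymbol x)=x_2\geqslant1$. Hence the problem is feasible and has no solution.

We turn to the proof. For $k=1,2,\dots$, define

$$\boldsymbol r(\boldsymbol x)=(-F(\boldsymbol x))_+,\qquad f_k(\boldsymbol x)=\boldsymbol x^{\mathrm T}F(\boldsymbol x)+k\|\boldsymbol r(\boldsymbol x)\|^2.\tag{3.1}$$

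By definition, $\boldsymbol r(\boldsymbol x)\geqslant\boldsymbol 0$, $F(\boldsymbol x)\geqslant-\boldsymbol r(\boldsymbol x)$ and $\boldsymbol r(\boldsymbol x)^{\mathrm T}F(\boldsymbol x)=-\|\boldsymbol r(\boldsymbol x)\|^2$. Each of the next two lemmas uses monotonicity once.

**Lemma 3.3.** *Let $F$ be monotone on $\mathbb R^n_+$. Then for all $\boldsymbol x,\boldsymbol v\in\mathbb R^n_+$ and $k\geqslant1$,*

$$f_k(\boldsymbol x)\geqslant(\boldsymbol x-\boldsymbol v)^{\mathrm T}F(\boldsymbol v)-\tfrac14\|\boldsymbol v\|^2.$$

*Proof.* Write $\boldsymbol r=\boldsymbol r(\boldsymbol x)$. Monotonicity and $\boldsymbol v\geqslant\boldsymbol 0$ give

$$\boldsymbol x^{\mathrm T}F(\boldsymbol x)\geqslant(\boldsymbol x-\boldsymbol v)^{\mathrm T}F(\boldsymbol v)+\boldsymbol v^{\mathrm T}F(\boldsymbol x)\geqslant(\boldsymbol x-\boldsymbol v)^{\mathrm T}F(\boldsymbol v)-\boldsymbol v^{\mathrm T}\boldsymbol r.$$

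Now add $k\|\boldsymbol r\|^2\geqslant\|\boldsymbol r\|^2\geqslant\boldsymbol v^{\mathrm T}\boldsymbol r-\frac14\|\boldsymbol v\|^2$. □

**Lemma 3.4.** *Let $F$ be monotone on $\mathbb R^n_+$. If $\boldsymbol x$ minimizes $f_k$ over $\mathbb R^n_+$, then $f_k(\boldsymbol x)\leqslant0$.*

*Proof.* Put $\boldsymbol r=\boldsymbol r(\boldsymbol x)$, $J=JF(\boldsymbol x)$ and $\boldsymbol d=2k\boldsymbol r-\boldsymbol x$. By (a) and the chain rule,

$$\nabla f_k(\boldsymbol x)=F(\boldsymbol x)+J^{\mathrm T}\boldsymbol x-2kJ^{\mathrm T}\boldsymbol r=F(\boldsymbol x)-J^{\mathrm T}\boldsymbol d.$$

For $t\in[0,1]$, the point $\boldsymbol x+t\boldsymbol d=(1-t)\boldsymbol x+2kt\boldsymbol r$ lies in $\mathbb R^n_+$. Hence minimality gives $\boldsymbol d^{\mathrm T}\nabla f_k(\boldsymbol x)\geqslant0$, and monotonicity gives $\boldsymbol d^{\mathrm T}J\boldsymbol d=\lim_{t\downarrow0}t^{-1}\boldsymbol d^{\mathrm T}(F(\boldsymbol x+t\boldsymbol d)-F(\boldsymbol x))\geqslant0$. The sum of these two inequalities is

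$$0\leqslant\boldsymbol d^{\mathrm T}F(\boldsymbol x)=-2k\|\boldsymbol r\|^2-\boldsymbol x^{\mathrm T}F(\boldsymbol x),$$

and the right-hand side is at most $-f_k(\boldsymbol x)$. □

**Theorem 3.5** (See [18, Theorem 3.8])**.** *Suppose that $\mathcal A\in\mathbb R^{[m,n]}$ is strictly positive semidefinite on $\mathbb R^n_+$ and that $\mathcal A\boldsymbol u^{m-1}>\boldsymbol 0$ for some $\boldsymbol u\in\mathbb R^n_+$. Then for every $\boldsymbol q\in\mathbb R^n$, the set $\mathrm{SOL}(\mathcal A,\boldsymbol q)$ is nonempty and compact.*

*Proof.* Take $\boldsymbol v=\tau\boldsymbol u$ with $\tau>0$ so large that $F(\boldsymbol v)=\tau^{m-1}\mathcal A\boldsymbol u^{m-1}+\boldsymbol q>\boldsymbol 0$. By Lemma 3.3, $f_k(\boldsymbol x)\to+\infty$ as $\|\boldsymbol x\|\to\infty$ in $\mathbb R^n_+$. By (b), $f_k$ has a minimizer on $\mathbb R^n_+$, and the set

$$L_k=\{\boldsymbol x\in\mathbb R^n_+\mid f_k(\boldsymbol x)\leqslant0\}$$

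is compact. By Lemma 3.4, $L_k$ contains that minimizer. Since $f_k\leqslant f_{k+1}$, the sets $L_k$ decrease, so $\bigcap_kL_k$ is nonempty and compact by (c).

By (3.1), a point $\boldsymbol x\geqslant\boldsymbol 0$ belongs to every $L_k$ if and only if $\boldsymbol r(\boldsymbol x)=\boldsymbol 0$ and $\boldsymbol x^{\mathrm T}F(\boldsymbol x)\leqslant0$. The first condition says that $F(\boldsymbol x)\geqslant\boldsymbol 0$, and the second then says that $\boldsymbol x^{\mathrm T}F(\boldsymbol x)=0$. Therefore $\bigcap_kL_k=\mathrm{SOL}(\mathcal A,\boldsymbol q)$. □

**Remark 3.6.** Both lemmas have antecedents. Lemma 3.3 is the familiar comparison with a strictly feasible point (see [13] and [18, (3.4)]), with the penalty absorbing the negative part of $F$.

Lemma 3.4 is a penalized form of the argument of Dorn [3] and Cottle [2] for affine $F$. That argument minimizes the gap over the feasible set and tests the optimality conditions against the difference between the multiplier and the minimizer. Here the explicit vector $2k\boldsymbol r$ takes the place of the multiplier, so no constraint qualification is needed. One can also write

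$$f_k(\boldsymbol x)=\max_{\boldsymbol y\geqslant\boldsymbol 0}\Big\{(\boldsymbol x-\boldsymbol y)^{\mathrm T}F(\boldsymbol x)-\frac1{4k}\|\boldsymbol y\|^2\Big\},$$

where the maximum is attained at $\boldsymbol y=2k\boldsymbol r(\boldsymbol x)$. With $\|\boldsymbol y-\boldsymbol x\|^2$ in place of $\|\boldsymbol y\|^2$, this is Fukushima's regularized gap function, and the direction toward the maximizer is his descent direction [5]. Zhu and Marcotte [19] treated merely monotone mappings by letting the regularization tend to zero. Centering the quadratic term at the origin yields the plain formula (3.1), from which the growth estimate and the description of the solution set follow at once.

**Remark 3.7.** The existence of $\boldsymbol u$ is equivalent to the feasibility of TCP$(\mathcal A,\boldsymbol q)$ for all $\boldsymbol q$ (see [17] and [18, Lemma 3.6]). One implication is the first sentence of the proof of Theorem 3.5. For the other, any feasible point for a vector $\boldsymbol q<\boldsymbol 0$ serves as $\boldsymbol u$. So the version of the theorem stated in terms of feasibility is covered as well. By Example 3.2, it is essential there that feasibility is assumed for all $\boldsymbol q$.

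**Remark 3.8.** Homogeneity is used only to find $\boldsymbol v$. The same proof therefore applies to every strictly feasible monotone TCP. It also applies to every strictly feasible NCP whose mapping is monotone on $\mathbb R^n_+$ and differentiable on an open set containing $\mathbb R^n_+$. The classical theorem needs only continuity, but differentiability is automatic for tensors.

## 4 Conclusions

We have reproved the solvability theorem of Zhang, Sun and Luan under its original hypotheses. For a strictly feasible monotone TCP, the penalized gap $f_k$ tends to infinity on the orthant and has a nonpositive minimum there. The sets $\{\boldsymbol x\geqslant\boldsymbol 0\mid f_k(\boldsymbol x)\leqslant0\}$ are therefore nonempty and compact, and they decrease to the solution set. Only the chain rule and compactness in $\mathbb R^n$ are needed, and no cited result enters the proof.
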